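# When Is a Mutual-Information Objective Sufficient for Control?

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation learning objective is sufficient for control if all of its maximizers retain what is needed to act optimally under every reward. Rakelly, Gupta, Florensa and Levine proved that forward information is sufficient, and that state-only and inverse information are not. We give a necessary and sufficient condition for every linear combination of conditional mutual informations that obeys the data processing inequality, over any window of encoded states and actions. The condition is combinatorial and can be checked in polynomial time. When it fails, we construct an MDP in which a maximizer merges two states that have no optimal action in common. Without assuming data processing, we classify all single-term objectives and all one-step objectives. For arbitrary linear combinations, we prove that sufficiency is undecidable.

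## 1 Introduction

Reinforcement learning (RL) from rich observations often begins by training an encoder to maximize mutual information (MI) between parts of a trajectory. The designer chooses how much history to use, how far ahead to predict, where to place the actions, and how to weight several losses. A poor choice lets an optimal encoder discard information that a later task needs.

Rakelly et al. [1] formalized this risk and settled three cases. Their main theorem says that maximizers of $I(Z_1;Z_0,A_0)$ can represent the optimal $Q$-function for every state reward. Later analyses cover further particular objectives. To our knowledge, none gives a test that takes an objective as input and determines whether it is sufficient.

We give such a test and show where testing becomes impossible.

- For objectives that obey data processing, a marking procedure decides sufficiency exactly, in polynomial time (Proposition 1). The theorem of [1] follows from a single marking step.
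- Single-term and one-step objectives are classified with no further hypothesis (Propositions 2 and 3).
- For general linear combinations, no algorithm decides sufficiency (Proposition 4).

The answers are hard to guess from the known cases. Forward information stays sufficient if we lengthen its history, or if we lengthen its prediction target, but not if we do both. Section 6 works through such examples and refutes a minimality conjecture from [1].

## 2 Related Work

**Mutual information objectives in RL.** Methods in use include predictive information between past and future [2], prediction of parts of a sub-trajectory from other parts [3], and combinations of forward, backward and inverse terms [4]. Multi-step inverse models recover controllable latent states under structural assumptions [5], but can fail [6]. Like [1], we study exact maximizers and leave estimation aside.

**Guarantees for state abstractions.** The abstraction criteria used in [1] come from Li et al. [7]. Misra et al. [8] separate forward from backward kinematic inseparability, and condition (1) below is their forward notion. Allen et al. [9] show that an inverse model combined with temporal contrastive learning yields a Markov abstraction. Ni et al. [10] establish implications among self-predictive and related conditions. These are the closest results in RL, and each concerns specific objectives or conditions.

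**Tools from information theory.** Alhejji and Smith [11], building on [12], characterized the entropy formulas that are monotone under local processing. They used the secret sharing schemes of Ito et al. [13], and our Lemma 2 adapts their argument to stationary trajectories. Our marking procedure resembles the inference rules of Sagiv and Walecka [14] for database dependencies. Neither work concerns control, where a counterexample must be a Markov process in which every action is always possible.

Undecidability of conditional independence implication is due to Li [15] and to Kühne and Yashfe [16]. We reduce from the matroid theorem of [16]. The reduction also uses the duplication of variables to make statements disjoint (compare [17]), the double Markov property [18], and the uniformity of matroid representations [19].

## 3 Representations for Control

### 3.1 Preliminaries

An *instance* consists of finite sets $\mathcal S,\mathcal A$, a transition kernel $P$, a data policy with $\beta(a\mid s)>0$ for all $s,a$, and a stationary state distribution $\mu$ of full support. These are the coverage assumptions of [1]. Let $(S_t,A_t)_{t\in\mathbb Z}$ be the stationary trajectory. Logarithms are in base 2.

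**Definition 1.** A *representation* is a kernel $\phi(z\mid s)$ into a finite alphabet $\mathcal Z$. Given the trajectory, the codes $Z_t\sim\phi(\cdot\mid S_t)$ are independent. We say $\phi$ *confuses* $s\ne\tilde s$ if some code has positive probability under both. It is *lossless* if it confuses no pair.

Fix $\gamma\in(0,1)$. For a reward $r:\mathcal S\to\mathbb R$, define
$$Q_r^*(s,a)=\sum_{s'}P(s'\mid s,a)\big[r(s')+\gamma\max_{a'}Q_r^*(s',a')\big].$$
Rewards are thus counted from the next state on, as in the proof in [1].

### 3.2 Sufficient Representations and Objectives

**Definition 2.** A representation is *sufficient* if $Q_r^*(s,\cdot)=Q_r^*(\tilde s,\cdot)$ for every reward $r$ and every confused pair. An objective is *sufficient* if, for every instance and every alphabet with $|\mathcal Z|\ge|\mathcal S|$, all of its maximizers are sufficient.

A representation is sufficient exactly when every confused pair satisfies
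$$P(\cdot\mid s,a)=P(\cdot\mid\tilde s,a)\quad\text{for all }a.\tag{1}$$
Clearly (1) is enough. Conversely, for any $v:\mathcal S\to\mathbb R$, the reward $r(s)=v(s)-\gamma\max_a(Pv)(s,a)$ has $Q_r^*=Pv$.

The $Q^*$-sufficiency and $\pi^*$-sufficiency of [1] constrain only states with identical code distributions. Definition 2 is therefore stronger for stochastic encoders. We also use a strong form of failure: an objective *fails outright* if, in some instance, a deterministic maximizer merges two states that have no optimal action in common for some reward. Such an objective is insufficient under all of these definitions.

## 4 Mutual Information Objectives

Order the *positions* of a trajectory as $\dots,\mathsf s_0,\mathsf a_0,\mathsf s_1,\mathsf a_1,\dots$. For a finite set $U$ of positions, let $X_U$ be the corresponding states and actions. Let $X_U^\phi$ be the same tuple with each $S_t$ replaced by $Z_t$.

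**Definition 3.** An *information objective* is a finite sum
$$\mathbb J(\phi)=\sum_U c_U\,H(X_U^\phi),\qquad\text{where }\sum_{U\ni\mathsf s_t}c_U=0\text{ for every }t.$$
It is *monotone* if it obeys data processing: $\mathbb J(\psi\circ\phi)\le\mathbb J(\phi)$ for all instances, representations $\phi$ and kernels $\psi$.

Information objectives include all linear combinations of terms $I(Y;Y'\mid W)$, where $Y,Y',W$ are disjoint finite sets of codes and actions. The one-step objectives of [1] are
$$\mathbb J_{fwd}=I(Z_1;Z_0,A_0),\quad \mathbb J_{state}=I(Z_1;Z_0),\quad \mathbb J_{inv}=I(A_0;Z_1\mid Z_0).$$
We also use $\mathbb J_{cond}=I(Z_1;Z_0\mid A_0)$.

**The profile of an objective.** We describe an objective from the viewpoint of a single state. For each pair $(U,t)$ with $\mathsf s_t\in U$, delete $\mathsf s_t$ from $U$, shift times by $-t$, and give the resulting set weight $-c_U$. The total weight received by a set $V$ is the *profile* $w(V)$. Definition 3 gives $\sum_Vw(V)=0$.

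**Lemma 1.** *Let $Z'_t\sim\psi(\cdot\mid Z_t)$ independently. Give each time an independent uniform label $\tau_t\in[0,1]$. For fixed labels, let $O_V$ be $X_V^\phi$ with $Z_t$ replaced by $Z'_t$ whenever $\tau_t<\tau_0$. Then*
$$\mathbb J(\phi)-\mathbb J(\psi\circ\phi)=\sum_Vw(V)\,\mathbb E_\tau\, I(Z_0;O_V\mid Z_0').\tag{2}$$
*In particular, every lossless representation has value $\mathbb J(\mathrm{id})$.*

**Rules.** Let $\delta_V$ denote a unit mass at the set $V$.

**Lemma 2.** *The following are equivalent.*

1. *$\mathbb J$ is monotone.*
2. *$\sum_{V\in\Gamma}w(V)\ge0$ for every family $\Gamma$ closed under taking supersets.*
3. *$w=\sum_i\lambda_i(\delta_{V_i}-\delta_{B_i})$ for finitely many $\lambda_i>0$ and sets $B_i\subset V_i$ not containing $\mathsf s_0$.*

Both lemmas are proved in Appendix A.1. We call the pairs $B_i\to V_i$ in any such decomposition the *rules* of $\mathbb J$.

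If $W$ contains only actions, the rules of $I(Y;Y'\mid W)$ can be read off directly. There is one rule for each code in $Y\cup Y'$. Shift that code to time 0. Then $B$ consists of $W$ and the other variables on the code's own side, and $V$ consists of all the other variables in the term. For example, $\mathbb J_{fwd}$ has the rules
$$\{\mathsf a_0\}\to\{\mathsf a_0,\mathsf s_1\},\qquad \emptyset\to\{\mathsf s_{-1},\mathsf a_{-1}\}.$$
A positive combination of such terms has the union of their rules.

## 5 Sufficiency Analysis

### 5.1 Monotone Objectives

Suppose a maximizer confuses two states. A rule $B\to V$ says that $X_V$ distinguishes them no better than $X_B$ does. We ask whether these constraints force (1).

Split each set $V$ into its *past* part $V^-$, before $\mathsf s_0$, and its *future* part $V^+$, after $\mathsf s_0$. Note that $\mathsf a_0$ lies in the future. A state position $\mathsf s_t$ with $t\neq0$ *screens* all positions beyond it, as seen from $\mathsf s_0$. Write $U\preceq V$ if every element of $U$ belongs to $V$ or is screened by an element of $V$. This relation is transitive.

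The *marked* sets are the smallest family of finite past sets and finite future sets with the following properties.

- **(M1)** Every set of future action positions is marked, including $\emptyset$.
- **(M2)** If $V$ is marked and $U\preceq V$, then $U$ is marked.
- **(M3)** If $B\to V$ is a rule and both $B^-$ and $B^+$ are marked, then $V^-$ and $V^+$ are marked.

**Proposition 1.** *A monotone information objective is sufficient if and only if $\{\mathsf a_0,\mathsf s_1\}$ is marked. If this set is unmarked, the objective fails outright in an instance with a uniform data policy. For rational coefficients, both monotonicity and the marking condition can be decided in polynomial time.*

*Proof (sketch).* If a confused pair violates (1), an induction shows that no marked past set identifies the state, and that no marked future set is as informative about it as $(A_0,S_1)$. Conversely, we build an MDP that shares a secret bit along the trajectory so that exactly the unmarked sets reveal it. Erasing the bit at one step then costs the objective nothing. The full proof is in Appendix A.2. ∎

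For monotone objectives, Definition 2 and the two notions of [1] are therefore equivalent.

### 5.2 Single-Term Objectives

Conditioning on a code can break data processing. For a single term, it always breaks sufficiency.

**Proposition 2.** *The objective $I(Y;Y'\mid W)$ is sufficient if and only if $W$ contains only actions and its rules mark $\{\mathsf a_0,\mathsf s_1\}$.*

*Proof.* If $W$ contains only actions, apply Lemma 2 and Proposition 1. Otherwise, take two states that alternate deterministically, with independent uniform actions. One state determines all the others, so the identity scores 0. The constant representation also scores 0. Either it is a maximizer, or every maximizer scores above the identity. In both cases some maximizer is not lossless, and it violates (1). ∎

### 5.3 One-Step Objectives

Up to a multiple of the constant $H(A_0)$, every information objective in $(Z_0,A_0,Z_1)$ has the form
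$$\mathbb J=\alpha_0I(Z_0;A_0)+\alpha_1I(Z_1;A_0)+\kappa\,\mathbb J_{state}+\rho\,\mathbb J_{cond}.\tag{3}$$
Indeed, there are seven entropies and two linear constraints, and these five expressions are linearly independent. The coefficients may have either sign. Put $\kappa_\pm=\max(0,\pm\kappa)$.

**Proposition 3.** *The objective (3) is sufficient if and only if $\alpha_0\ge\kappa_-$, $\alpha_1\ge\kappa_-$ and $\rho>\kappa_-$.*

*Proof (sketch).* A perturbation argument shows that the identity maximizes every sufficient objective. For one-step objectives this implies monotonicity, so Proposition 1 applies. See Appendix A.3. ∎

The proof shows that the sufficient one-step objectives are exactly the sums of a monotone one-step objective and a positive multiple of $\mathbb J_{cond}$.

### 5.4 General Objectives

Over longer windows, an objective can be maximized by the identity without being monotone. For example, it can penalize departures from the Markov property. Such penalties are expressive enough to rule out any general test.

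**Proposition 4.** *No algorithm decides whether a given integer combination of conditional mutual informations is sufficient. This holds even for objectives that the identity always maximizes, and that are either sufficient or fail outright.*

*Proof (sketch).* We subtract conditional independence penalties from the MI between a past block and a future block. The penalties are chosen so that a maximizer can hide part of the state exactly when a given matroid has a representation by random variables. See Appendix A.4. ∎

## 6 Examples

**Longer windows.** Each row below follows from Proposition 1. A rule *fires* when (M3) applies to it.

| | Objective | Sufficient | Reason |
|---|---|---|---|
| 1 | $\mathbb J_{fwd}$ or $\mathbb J_{cond}$ | yes | $\{\mathsf a_0\}\to\{\mathsf a_0,\mathsf s_1\}$ fires |
| 2 | $I(Z_k;Z_0)$ | no | no rule contains $\mathsf a_0$ |
| 3 | $I(Z_1;Z_{-h:0},A_{-h:0})$ | yes | the rule of $Z_1$ marks all past sets, then that of $Z_0$ fires |
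| 4 | $I(Z_{1:k};Z_0,A_{0:k-1})$ | yes | the rule of $Z_0$ fires |
| 5 | $I(Z_{1:k};Z_{-h:0},A_{-h:k-1})$, $h\ge1$, $k\ge2$ | no | every $B$ contains a state, so nothing fires |
| 6 | $I(Z_k;Z_0,A_{0:k-1})$, $k\ge2$ | no | no rule contains $\mathsf s_1$ |
| 7 | $I(Z_1;Z_0,A_0,Z_2)$ | no | $\{\mathsf a_0,\mathsf s_2\}$ stays unmarked |
| 8 | row 6 with $k=2$, plus row 7 | yes | row 6 marks $\{\mathsf a_0,\mathsf s_2\}$ |
| 9 | $\sum_{k=1}^KI(A_0;Z_0,Z_k)$ | no | nothing fires |
| 10 | row 9 plus $\epsilon\,\mathbb J_{state}$, $\epsilon>0$ | yes | $\emptyset\to\{\mathsf s_1\}\to\{\mathsf a_0,\mathsf s_1\}$ |

The case $K=1$ of row 10 parallels the result of Allen et al. [9].

**A sharp threshold.** The objective $\mathbb J_{inv}+\alpha\,\mathbb J_{state}$ has coefficients $(0,1,\alpha-1,1)$ in (3). It is therefore sufficient exactly when $\alpha\ge1$, and at the threshold it equals $\mathbb J_{fwd}$. Failure for $0<\alpha<1$ requires a state-dependent data policy, since otherwise $\mathbb J_{inv}=I(A_0;Z_0,Z_1)$ and row 10 applies.

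**Forward information is not minimal.** Rakelly et al. [1, Section 7] conjecture that no representation sufficient for all tasks carries less information than the smallest maximizer of $\mathbb J_{fwd}$. The forward–backward distinction of [8] suggests a counterexample.

Let states $(b,y)$ and actions $(u,v)$ lie in $\{0,1\}\times\{1,\dots,n\}$. Actions are uniform, and the next state is $(b\oplus u,v)$. Every maximizer of $\mathbb J_{fwd}$ has $I(Z;S)\ge\mathbb J_{fwd}(\mathrm{id})=\log 2n$. Yet the one-bit code $Z=b$ satisfies (1), and it maximizes $\mathbb J_{cond}$. The conjecture thus fails by an unbounded factor.

## 7 Discussion

For objectives that obey data processing, sufficiency depends only on the sets that appear in the rules. It can be checked by hand, and a failed check yields a counterexample. Proposition 4 shows that any effective classification must restrict the class of objectives.

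Our results concern exact maximizers in finite, fully observed MDPs. They do not cover reward terms or bottleneck penalties on $I(Z;S)$. A natural next question is how the length of a marking derivation affects the control performance of approximate maximizers.

## References

[1] K. Rakelly, A. Gupta, C. Florensa, S. Levine. Which mutual-information representation learning objectives are sufficient for control? arXiv:2106.07278, 2021.

[2] K.-H. Lee et al. Predictive information accelerates learning in RL. NeurIPS, 2020.

[3] M. Yang, O. Nachum. Representation matters: offline pretraining for sequential decision making. arXiv:2102.05815, 2021.

[4] X. Zu, M. Przystupa, Z. Yang, S. Yu, K. S. Luck. Σ-LeWM: learning world models via S-information for robot control. arXiv:2611.12732, 2026.

[5] A. Lamb et al. Guaranteed discovery of control-endogenous latent states with multi-step inverse models. arXiv:2207.08229, 2022.

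[6] A. Levine, P. Stone, A. Zhang. Multistep inverse is not all you need. Reinforcement Learning Conference, 2024.

[7] L. Li, T. Walsh, M. Littman. Towards a unified theory of state abstraction for MDPs. ISAIM, 2006.

[8] D. Misra, M. Henaff, A. Krishnamurthy, J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML, 2020.

[9] C. Allen, N. Parikh, O. Gottesman, G. Konidaris. Learning Markov state abstractions for deep reinforcement learning. NeurIPS, 2021.

[10] T. Ni et al. Bridging state and history representations: understanding self-predictive RL. arXiv:2401.08898, 2024.

[11] M. Alhejji, G. Smith. Monotonicity under local operations: linear entropic formulas. arXiv:1811.08000, 2018.

[12] B. Ibinson, N. Linden, A. Winter. All inequalities for the relative entropy. Comm. Math. Phys. 269, 2007.

[13] M. Ito, A. Saito, T. Nishizeki. Secret sharing scheme realizing general access structure. Electron. Commun. Japan III 72(9), 1989.

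[14] Y. Sagiv, S. Walecka. Subset dependencies and a completeness result for a subclass of embedded multivalued dependencies. J. ACM 29(1), 1982.

[15] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. IEEE Trans. Inf. Theory 69, 2023.

[16] L. Kühne, G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

[17] C. T. Li. The undecidability of conditional affine information inequalities and conditional independence implication with a binary constraint. arXiv:2104.05634, 2021.

[18] I. Csiszár, J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. 2nd ed., 2011.

[19] F. Matúš. Matroid representations by partitions. Discrete Math. 203, 1999.

## A Appendix

### A.1 Profiles and Rules: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix the labels. In $H(X_U^\phi)$, replace the codes $Z_t$ by $Z'_t$ one at a time, in increasing order of label. At the step for time $t$, let $O$ be the other entries of the tuple. Since $Z'_t\perp O\mid Z_t$,
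$$H(Z_t,O)-H(Z'_t,O)=H(Z_0)-H(Z'_0)-I(Z_t;O\mid Z'_t).$$
Multiply by $c_U$ and sum over $(U,t)$. The entropy terms cancel by Definition 3. Averaging over the labels and shifting $t$ to 0 gives (2).

For the last claim, apply (2) to the identity followed by a lossless representation. Every term vanishes because the code determines $S_0$. ∎

*Proof of Lemma 2.* (3 ⇒ 1). By (2) and the chain rule,
$$\mathbb J(\phi)-\mathbb J(\psi\circ\phi)=\sum_i\lambda_i\,\mathbb E_\tau\, I(Z_0;O_{V_i}\mid O_{B_i},Z'_0)\ge0.\tag{4}$$

(2 ⇒ 3). We must transport the negative part of $w$ to its positive part, moving mass only from a set to its supersets. The two parts have equal mass. Given a family of negatively weighted sets, condition 2 for its upward closure shows that their supersets have enough positive mass to receive theirs. The transport therefore exists by the max-flow min-cut theorem.

(1 ⇒ 2). If $\emptyset\in\Gamma$, the sum is zero, so assume otherwise. Choose $m$ such that all sets in the support of $w$ have times in $(-m,m)$.

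Let $\theta$ be a fair bit. For each $V\in\Gamma$ in this range, independently split $\theta$ into $|V|$ bits that are uniform subject to having parity $\theta$, and give one to each position of $V$ [13]. Let $\sigma_v$ collect the bits given to position $v$. For $V$ in this range, $\sigma_V$ determines $\theta$ if $V\in\Gamma$ and is independent of $\theta$ otherwise. Set $\sigma_{\mathsf s_0}=\theta$.

Let the state hold $\sigma$ and a clock $k$ cycling through $-m,\dots,m$, with $\sigma$ redrawn in each cycle. At clock $k$, the data policy plays $\sigma_{\mathsf a_k}$ with probability $1-\epsilon$ and a uniform action otherwise. Let $\phi$ output $(k,\sigma_{\mathsf s_k})$, and let $\psi$ erase $\theta$ at clock 0. By (2), as $\epsilon\to0$,
$$\mathbb J(\phi)-\mathbb J(\psi\circ\phi)\longrightarrow\frac1{2m+1}\sum_{V\in\Gamma}w(V).$$
Monotonicity makes this limit nonnegative. ∎

### A.2 The Marking Criterion: Proof of Proposition 1

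The identity maximizes any monotone objective, so $\phi$ is a maximizer exactly when $\mathbb J(\phi)=\mathbb J(\mathrm{id})$. Write $G_*=\{\mathsf a_0,\mathsf s_1\}$.

**Lemma 3.** *If $G_*$ is marked, every maximizer satisfies (1).*

*Proof.* Let $\phi$ be a maximizer, and apply (4) to the identity followed by $\phi$. With positive probability, $\tau_0$ is smaller than the labels of all other times in the rules. Hence
$$S_0\perp X_V\mid(X_B,Z_0)\quad\text{for every rule }B\to V.$$

Suppose $s$ and $\tilde s$ share a code $z$ and $P(\cdot\mid s,a)\ne P(\cdot\mid\tilde s,a)$. Condition throughout on $Z_0=z$ and $S_0\in\{s,\tilde s\}$. Write $\Theta=S_0$ and $f(V)=I(\Theta;X_V)$. Then $H(\Theta)>0$, and $\Theta\perp X_V\mid X_B$ for every rule.

By the Markov property, past and future are independent given $\Theta$. For the same reason, $f(U)\le f(V)$ whenever $U\preceq V$. In particular, $f(V)\le f(G_*)$ for every future set $V$.

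Call a past set *revealing* if its variables determine $\Theta$. Call a future set *revealing* if $f(V)=f(G_*)$. We show by induction that no marked set is revealing. This contradicts the marking of $G_*$.

*Step (M1).* The empty past set is not revealing. Suppose a set $V$ of future actions is revealing. We may add $\mathsf a_0$ to it. Then $f(V\cup\{\mathsf s_1\})=f(V)$, so $S_1\perp\Theta\mid X_V$.

Fix a value $x$ of $X_V$ with $A_0=a$. It is possible under both states, because $\beta>0$. Moreover,
$$\Pr(S_1=s'\mid\Theta=s,X_V=x)\propto P(s'\mid s,a)\,g(s'),$$
where $g(s')>0$ is the probability of the later actions in $x$ given $S_1=s'$. The same formula holds for $\tilde s$, with the same $g$. The two transition laws are therefore proportional, hence equal, which is a contradiction.

*Step (M2).* This follows from the monotonicity of $f$.

*Step (M3).* Let $B\to V$ be a rule with neither $B^-$ nor $B^+$ revealing. Neither $X_{B^-}$ nor $X_{B^+}$ determines $\Theta$, since a future set that determines $\Theta$ is revealing. Each thus has a value possible under both states. By conditional independence, so does $X_B$. Hence $f(V)=f(B)<H(\Theta)$, and $V^-$ is not revealing.

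Choose a value $x$ of $X_{V^-}$ that is possible under both states. The rule implies $\Theta\perp X_{V^+}\mid(X_{V^-},X_{B^+})$. Let $y$ be any value of $X_{B^+}$ that is possible under both states. Then $(x,y)$ is possible under both, so the law of $X_{V^+}$ given $(\Theta,x,y)$ does not depend on $\Theta$. By the independence of past and future, this is also its law given $(\Theta,y)$. Thus $\Theta\perp X_{V^+}\mid X_{B^+}$. It follows that $f(V^+)=f(B^+)$, and $V^+$ is not revealing. ∎

**Lemma 4.** *If $G_*$ is unmarked, the objective fails outright under a uniform data policy.*

*Proof.* Choose $m\ge2$ such that all times in the rules lie in $(-m,m)$, and consider only sets in this range. Let $\mathcal G$ consist of the unmarked past sets and unmarked future sets in which no element screens another.

By (M2), a past or future set $V$ is unmarked exactly when $G\preceq V$ for some $G\in\mathcal G$. By (M1), every $G\in\mathcal G$ is nonempty, and every future $G$ contains a state position, which must be its last element. Also $G_*\in\mathcal G$.

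*The instance.* Actions are uniform in $\{0,1\}^{\mathcal G}$, with coordinates $A^G$. The state has a clock $k$ cycling through $-m,\dots,m$. At negative clock values it holds one bit $R^G_k$ for each past $G$. At positive values it holds one bit for each future $G$. There are three states $x_0,x_1,x_*$ at clock 0.

- For a past $G$, start from $R^G_{-m}=0$. For $k<0$, set
$$R^G_{k+1}=R^G_k\oplus\mathbf 1[\mathsf a_k\in G]\,A^G_k\oplus\mathbf 1[\mathsf s_{k+1}\in G]\,\nu^G,$$
where $\nu^G$ is a fresh fair bit.
- On entering clock 0, draw a fair bit $\theta$. Go to $x_\theta$ if $R_0^G=\theta$ for every past $G$, and to $x_*$ otherwise.
- For a future $G$ ending in $\mathsf s_\ell$, start from $R_0^G=\theta$ at $x_\theta$, and from $R_0^G=0$ at $x_*$. Set $R^G_{k+1}=R^G_k\oplus\mathbf 1[\mathsf a_k\in G]\,A_k^G$ for $0\le k<\ell$, and $R_k^G=0$ for $k>\ell$.

Every cycle passes through a single state at clock $-m$. Keep only the states reachable from it, so that the stationary distribution has full support. Both $x_0$ and $x_1$ are reachable, since the past bits $R_0^G$ are independent and fair. Let $\phi$ merge these two states and no others.

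*What a set reveals.* Condition on $S_0\in\{x_0,x_1\}$. Call the bits $(R^G_k,A^G_k)_k$ of the current cycle *track $G$*. Given $\theta$, the tracks are independent: each future track starts from $\theta$, and each past track is conditioned to end in $\theta$. On the side of time opposite to $G$, track $G$ consists only of independent action bits.

We claim that the part of track $G$ observed in $X_V$ determines $\theta$ if $G\preceq V$, and otherwise has a law that does not depend on $\theta$.

First let $G$ be a future set ending in $\mathsf s_\ell$, and let $\mathsf s_j$ be the first state position in $V^+$. If there is none, or if $j>\ell$, then $G\not\preceq V$ and only action bits and zeros are observed. Otherwise
$$R_j^G=\theta\oplus\bigoplus_{\mathsf a_k\in G,\ k<j}A_k^G,$$
and $G\preceq V$ says exactly that all these actions are observed. In that case $\theta$ is determined. If one is missing, then $R_j^G$ and the observed earlier action bits are independent and fair under either value of $\theta$. Later observations are generated from $R_j^G$ and fresh actions, so their law does not depend on $\theta$ either.

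Now let $G$ be a past set, and let $\mathsf s_j$ be the last state position in $V^-$. Take $j=-m$ if there is none. The bit $R_0^G$ is the sum of $R_j^G$ and one bit for each element of $G$ after $\mathsf s_j$. If $G\preceq V$, all these elements are observed actions, so $\theta=R_0^G$ is determined. Otherwise one summand is an unobserved action bit or $\nu^G$. Before conditioning, this summand is fair and independent of the observations and the other summands. Conditioning on $R_0^G=\theta$ therefore leaves the law of the observations unchanged. This proves the claim.

Consequently, $X_V$ determines $\theta$ if $V^-$ or $V^+$ is unmarked, and is independent of $\theta$ if both are marked.

*The representation is a maximizer.* For each rule $B\to V$, (M3) now shows that either $X_B$ determines $\theta$ or $X_V$ is independent of $\theta$. In both cases $I(\theta;X_V\mid X_B)=0$. When $S_0\in\{x_0,x_1\}$, all other states in the window are encoded without loss. For any other value of $S_0$, the code $Z_0$ determines it. Every term of (4) therefore vanishes, and $\mathbb J(\phi)=\mathbb J(\mathrm{id})$.

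*Control fails.* Give reward 1 to the states at clock 1 with $R_1^{G_*}=1$, and reward 0 to all others. Every cycle resets, so the optimal actions at $x_\theta$ are exactly those with $A^{G_*}=1\oplus\theta$. These two sets of actions are disjoint. ∎

*Proof of Proposition 1.* Lemmas 3 and 4 give the characterization. The profile has polynomially many nonzero entries, and one maximum-flow computation either finds rules or shows that none exist. To compute the marking, repeatedly fire any available rule. At each stage, a set is marked exactly when it consists of future actions, or is $\preceq V^-$ or $\preceq V^+$ for a rule that has fired. Each rule fires at most once. ∎

### A.3 One-Step Objectives: Proof of Proposition 3

**Lemma 5.** *The identity maximizes a sufficient information objective in every instance.*

*Proof.* Suppose $\mathbb J(\phi)>\mathbb J(\mathrm{id})$ in some instance. Replace $P$ by $(1-\epsilon)P+\epsilon\mu$. This keeps $\mu$ stationary and makes all transitions positive. Near a positive kernel, the stationary distribution is continuous in the kernel. A second small perturbation therefore makes (1) fail for every pair of distinct states, and both perturbations can be taken small enough to preserve the strict inequality.

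Pad the alphabet of $\phi$ to size at least $|\mathcal S|$. A maximizer exists by compactness. It scores above the identity, so it is not lossless, and hence not sufficient. ∎

*Proof of Proposition 3.* The chain rule gives
$$I(A_0;Z_0,Z_1)=I(Z_0;A_0)+I(Z_1;A_0)+\mathbb J_{cond}-\mathbb J_{state}.$$
We can therefore rewrite (3) as
$$\mathbb J=\sum_{t=0,1}(\alpha_t-\kappa_-)I(Z_t;A_0)+\kappa_+\mathbb J_{state}+\kappa_-I(A_0;Z_0,Z_1)+(\rho-\kappa_-)\mathbb J_{cond}.\tag{5}$$
Under the stated conditions, all coefficients are nonnegative and the last is positive. The objective is then monotone and has the rule $\{\mathsf a_0\}\to G_*$, so it is sufficient.

Conversely, let $\mathbb J$ be sufficient. For any $\phi$, the law of $(Z_0,A_0,Z_1)$ is the one-step law of an instance whose states are the codes of positive probability. Lemma 5, applied to that instance, gives $\mathbb J(\psi\circ\phi)\le\mathbb J(\phi)$. Thus $\mathbb J$ is monotone.

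The code $Z_0$ contributes
$$\alpha_0(\delta_{\{\mathsf a_0\}}-\delta_\emptyset)+\kappa(\delta_{\{\mathsf s_1\}}-\delta_\emptyset)+\rho(\delta_{G_*}-\delta_{\{\mathsf a_0\}})$$
to the profile. The code $Z_1$ contributes the same expression with $\alpha_1,\mathsf a_{-1},\mathsf s_{-1}$ in place of $\alpha_0,\mathsf a_0,\mathsf s_1$.

Apply condition 2 of Lemma 2 to four families: the sets containing $\mathsf a_0$, those containing $\mathsf a_0$ or $\mathsf s_1$, those containing both, and those containing $\mathsf s_1$. This shows that $\alpha_0$, $\alpha_0+\kappa$, $\rho$ and $\rho+\kappa$ are nonnegative. The past positions give the same for $\alpha_1$ and $\alpha_1+\kappa$. All coefficients in (5) are therefore nonnegative.

Suppose finally that $\rho=\kappa_-$. The rules of (5) can then mark $G_*$ only through both $\emptyset\to\{\mathsf s_1\}$ and $\{\mathsf s_1\}\to G_*$. These require $\kappa_+>0$ and $\kappa_->0$ respectively, which is impossible. Hence $\rho>\kappa_-$. ∎

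### A.4 Undecidability: Proof of Proposition 4

A matroid with rank function $\operatorname{rk}$ is *entropic* if there are discrete random variables $(\eta_e)$ and $h>0$ such that $H(\eta_D)=h\operatorname{rk}(D)$ for every set $D$ of elements. Kühne and Yashfe [16] proved that no algorithm decides whether a finite matroid is entropic. We first put this problem in a convenient form.

**Lemma 6.** *From a finite matroid one can compute a system $\Sigma$ of conditional independence statements, each among disjoint subsets of variables $\xi_0,\dots,\xi_p$ with $p\ge1$, with the following properties.*

- *If the matroid is not entropic, every finite-valued solution is mutually independent.*
- *If it is entropic, there is a solution in which each of $\xi_1,\dots,\xi_p$ is uniform on $\mathbb Z_q$ for some $q\ge2$, and $\xi_0=(\xi_1,\dots,\xi_p)$.*

*Proof.* Delete loops, repeated parallel elements, and then coloops. This does not affect whether the matroid is entropic. If nothing remains, it is entropic, and we output the empty system with $p=1$. Otherwise every element lies in a circuit, and all circuits have size at least 3.

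*An intermediate system.* Take one variable $\eta_e$ for each element. For each nonempty $D\not\ni e$, require $\eta_e\perp\eta_D$ if adding $e$ raises the rank of $D$, and require $\eta_e$ to be a function of $\eta_D$ otherwise. For each pair $e\neq f$, add a variable $\eta_{ef}$. Require $\eta_e,\eta_f,\eta_{ef}$ to be pairwise independent, with each a function of the other two. Call this system $\Sigma_0$.

The requirements on triples force all variables to have the same entropy $h$. The chain rule then gives $H(\eta_D)=h\operatorname{rk}(D)$. If the matroid is not entropic, every finite-valued solution is therefore constant.

If the matroid is entropic, take a representation and distinct elements $e,f$ of a circuit $K$. On the support of $\eta_K$,
$$\Pr(\eta_K=x_K)=\prod_{g\in K\setminus e}\Pr(\eta_g=x_g)=\prod_{g\in K\setminus f}\Pr(\eta_g=x_g).$$
Hence $\Pr(\eta_e=x_e)=\Pr(\eta_f=x_f)$. All pairs of possible values occur, because $\eta_e\perp\eta_f$. Each $\eta_e$ is thus uniform on a finite set of size $q=2^h$. Identify these sets with $\mathbb Z_q$ and put $\eta_{ef}=\eta_e+\eta_f$. This solves $\Sigma_0$ with uniform variables.

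*Disjoint statements.* Renumber the variables of $\Sigma_0$ as $\eta_1,\dots,\eta_n$. Put $p=2n$ and $\xi_i'=\xi_{n+i}$ for $1\le i\le n$. Let $\zeta_i$ consist of all of $\xi_0,\dots,\xi_p$ except $\xi_i$ and $\xi'_i$. The system $\Sigma$ contains:

1. $\xi_i\perp\zeta_i\mid\xi_i'$ and $\xi_i'\perp\zeta_i\mid\xi_i$, for each $i$;
2. $\xi_i\perp\xi_i'\mid\xi_0$, for each $i$;
3. $\xi_i\perp\xi_D$, whenever $\Sigma_0$ requires $\eta_i\perp\eta_D$;
4. $\xi_i\perp\xi_i'\mid\xi_D$, whenever $\Sigma_0$ requires $\eta_i$ to be a function of $\eta_D$.

In the entropic case, $\xi_i=\xi_i'=\eta_i$ gives the required solution.

Given any finite-valued solution of $\Sigma$, define $\eta_i$ to be the conditional law of $\zeta_i$ given $(\xi_i,\xi_i')$, viewed as a random variable. Then $(\xi_i,\xi_i')\perp\zeta_i\mid\eta_i$. By item 1, $\eta_i$ is a function of $\xi_i$ alone and also of $\xi_i'$ alone.

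Item 3 gives $\eta_i\perp\eta_D$, and item 4 gives $H(\eta_i\mid\xi_D)=0$. In the latter we may replace each $\xi_d$ by $\eta_d$ in turn, because $\eta_i$ and the other conditioning variables are functions of $\zeta_d$. So $\eta$ solves $\Sigma_0$.

If the matroid is not entropic, $\eta$ is constant. Each pair $(\xi_i,\xi_i')$ is then independent of all other variables, and item 2 makes its two members independent. ∎

*Proof of Proposition 4.* Take $\Sigma$ from Lemma 6. Set $N=2^p$ and $t_j=1-2^j$ for $0\le j\le p$, so that $t_0=0$. Let $C$ consist of $Z_{-2N:0}$ and $A_{-2N:-1}$, with $A_{t_1},\dots,A_{t_p}$ removed. Define
$$\mathbb T=I(Z_{-N:0},A_{-N:-1}\,;\,A_{0:N},Z_{1:N+1}).$$
Let $\mathbb J$ be $\mathbb T$ minus the sum of the following penalties:

- **(P1)** $I(A_{t_D};A_{t_E}\mid A_{t_F},C,Z_1)$ for each statement $\xi_D\perp\xi_E\mid\xi_F$ of $\Sigma$, where $A_{t_D}=(A_{t_j})_{j\in D}$;
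- **(P2)** $I(A_{t_j};Z_1\mid C)$ for $1\le j\le p$;
- **(P3)** $I(C\setminus Z_0;A_0,Z_1\mid Z_0)$.

At the identity, (P1) vanishes because the actions $A_{-2N:0}$ are independent given $S_{-2N:1}$. The other penalties vanish by the Markov property. Moreover,
$$\mathbb T(\phi)\le\mathbb T(\mathrm{id})=I(S_0;A_0,S_1).$$
So the identity is a maximizer. A representation is a maximizer exactly when it attains this value of $\mathbb T$ and has zero penalties.

*Suppose the matroid is not entropic.* Let $\phi$ be a maximizer. By (P1) and Lemma 6, the actions $A_{t_0},\dots,A_{t_p}$ are mutually independent given $(C,Z_1)$. Together with (P2), this gives
$$\Pr(A_{t_1},\dots,A_{t_p}\mid C,A_0,Z_1)=\prod_{j=1}^p\Pr(A_{t_j}\mid C).$$
Hence $(A_{t_1},\dots,A_{t_p})\perp(A_0,Z_1)\mid C$. By (P3), the pair $(A_0,Z_1)$ is then independent of $(Z_{-2N:-1},A_{-2N:-1})$ given $Z_0$.

By stationarity, the same holds after shifting time by $1,\dots,N$. The chain rule therefore gives $\mathbb T(\phi)=I(Z_0;A_0,Z_1)$. Thus $\phi$ maximizes $I(Z_0;A_0,Z_1)$. That objective has the rule $\emptyset\to G_*$, so $\phi$ is sufficient by Proposition 1.

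*Suppose the matroid is entropic.* Take the solution from Lemma 6, and let $\Omega\subseteq\mathbb Z_q^p$ be the support of $\xi_0$. Actions are pairs $(\omega,u)\in\Omega\times\mathbb Z_q$. In every state, the data policy draws $\omega$ with the law of $\xi_0$, and draws $u$ uniformly and independently.

The state has a clock modulo $8N$. At clock $t_j$, for $j\ge1$, the component $u$ of the action is stored in a memory cell $M_j$. At clock 0, the memory is cleared and the next state holds $\Delta=M-\omega$ for one step. Actions have no other effect. We keep only the states reachable from the empty state at clock 2.

Let $\phi$ show the clock and $\Delta$, and hide the memory. Since $M$ is uniform and independent of $\omega$, the value $\Delta$ is independent of $\omega$. Every penalty conditions on $Z_0$, so we can check it separately for each clock value $k$ at time 0.

If $k=0$, then $C$ holds only clock values and actions with no effect. It is independent of $(A_{t_0},\dots,A_{t_p},\Delta)$, so (P3) vanishes. Given $\Delta$, we have $M_j=\Delta_j+\omega_j$. The actions $A_{t_j}$ are therefore jointly distributed as relabelings of the $\xi_j$, each with independent noise attached, and (P1) vanishes. Each $M_j$ is uniform given $\Delta$, so (P2) vanishes.

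If $k\ne0$, then $Z_1$ is only a clock value and $A_0$ is fresh, so (P2) and (P3) vanish. At most one of the times $t_j$ has its clock value in $\{t_0,\dots,t_p\}$. Indeed, suppose $t_i+k\equiv t_{i'}$ and $t_j+k\equiv t_{j'}$ with $i\neq j$. Then $2^i+2^{j'}=2^j+2^{i'}$, since both sides lie in $[2,2N]$. This forces $i=i'$ and hence $k=0$. All but at most one of the actions $A_{t_j}$ therefore have no effect and are independent of everything else, so (P1) vanishes.

The past block of $\mathbb T$ determines $S_0$, because it contains every action stored in memory. The future block determines $S_1$, because any memory present at time 1 is recovered as $M=\Delta+\omega$ by time $N+1$. Hence $\mathbb T(\phi)\ge I(S_0;A_0,S_1)$, and $\phi$ is a maximizer.

Give reward 1 to the states holding a value $\Delta$ with $\Delta_1=0$, and reward 0 to all others. The optimal actions at clock 0 are exactly those with $\omega_1=M_1$. Since $\phi$ merges states with different values of $M_1$, the objective fails outright.

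Thus $\mathbb J$ is sufficient exactly when the matroid is not entropic, and the theorem of [16] completes the proof. ∎
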